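\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\bf Proof.} }{\hfill$\square$\par\medskip}

\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\X}{\widehat{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}

\title{Enclosing the positive solution of a generalized Lyapunov equation: upper and lower bounds on the number of matrix products}
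\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\hrule
\begin{abstract}
We study the equation
$$
A^*XB+B^*XA=-Q,\qquad Q>0 .
$$
Whenever it has a positive definite solution, we enclose the solution between monotone sequences that converge doubly exponentially and require no inversion or factorization. We work in exact arithmetic, with a priori bounds on the data, and count matrix products. For fixed relative accuracy, and up to lower-order terms, $3\log_2\kappa+\log_2\chi$ products suffice, where $1/\kappa$ is a stability margin and $\chi$ bounds the condition number of $A-B$. We prove that both coefficients are optimal in the worst case among schemes that act linearly on $Q$. If $B>0$ and $-A$ has its numerical range in a fixed sector of half-angle less than $\pi/2$, then $\frac12\log_2(\cond(A+A^*)\cond(B))$ products suffice to leading order. The coefficient $\frac12$ is optimal among all schemes built from products, adjoints and linear combinations.
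\end{abstract}
\hrule

\section{Introduction}

Let $A,B,Q$ be complex $N\times N$ matrices, with $Q$ Hermitian positive definite. This paper concerns the generalized Lyapunov equation
\begin{equation}\label{GL}
A^*XB+B^*XA=-Q,
\end{equation}
which arises in the stability analysis and reduction of linear control systems. Its solvability is well understood: there is a positive definite solution exactly when the pencil is stable, and the solution is then unique \cite{Penzl}.

Berzig and Samet \cite[Theorem 3.1]{BS} applied the coupled fixed point theorem of \cite{BL} to Eq.~(\ref{GL}). Under four matrix conditions, they obtained a positive definite solution, an order interval containing it, and two sequences that converge to it linearly. Their sequences need only sums and products of matrices. However, their conditions confine the spectra of $A$ and $B$ to two small discs (Remark \ref{R1}).

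Faster methods are available for all stable pencils. The squared Smith iteration \cite{Smith,Poloni} uses one inverse and then three products per step. The sign function iteration \cite{Roberts,BQ} uses an inverse at every step, and the inverse-free iteration of \cite{BDG} uses QR factorizations. For positive definite coefficients, a sign iteration using only products appears in \cite{SSW}. In general one can replace an inverse by the iteration of Schulz \cite{Schulz}. Its acceleration by Pan and Schreiber \cite{PS} takes about $2\log_2\chi$ products for condition number $\chi$. Together with Smith's method, this solves Eq.~(\ref{GL}) with about $3\log_2\kappa+2\log_2\chi$ products, in the notation of Theorem \ref{T1}. Counting products goes back to \cite{PSt}. It has recently been pursued for Neumann series \cite{Sao} and proposed for the sign function \cite[Section 6.3]{Simons}. We know of no sharp lower bound of this kind for Lyapunov equations.

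We obtain the existence, enclosure and convergence statements of \cite{BS} under a necessary and sufficient hypothesis, with new sequences whose relative error is at most $2^{-2^n}$. Existence and uniqueness are classical. The contribution lies in the following counts, stated here to leading order and for fixed accuracy.
\begin{itemize}
\item Every stable equation can be solved with $3\log_2\kappa+\log_2\chi$ products (Theorem \ref{T1}). In the worst case, no scheme that acts linearly on $Q$ does better, even if its scalar parameters are tuned to the equation (Theorem \ref{T3}). The three products per step of Smith's method are therefore unavoidable in this class.
\item If $B>0$ and $-A$ lies in a fixed sector, then $\frac12\log_2\chi$ products suffice, where now $\chi=\cond(A+A^*)\cond(B)$ (Theorem \ref{T2}). The matrix $A$ need not be normal or commute with $B$. In the worst case, no scheme, linear or not, does better (Theorem \ref{T4}). By comparison, doubling with one shift takes about $\frac32\log_2\chi$ products for Hermitian $A$, even when its inverse is supplied.
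\end{itemize}
All counts are independent of $N$ and refer to exact arithmetic. They do not concern direct methods that work on individual entries, such as \cite{BSt}. For schemes that are not linear, our general count is proved optimal only within a factor of three.

\section{Notations and preliminaries}

We write $M(N)$ for the complex $N\times N$ matrices and $P(N)$ for the Hermitian positive definite ones. Hermitian matrices are compared in the Loewner order. The norm $\|\cdot\|$ is the spectral norm, and $\cond(F)=\|F\|\,\|F^{-1}\|$. All constants in $O(\cdot)$ are absolute. For $t\ge1$, put
$$
\ell(t)=\log_2\log_2(4t).
$$
Then $\ell(t)\ge1$, $\ell(st)\le\ell(s)+\ell(t)$ and $\ell(t^s)\le\ell(t)+\log_2s$ for $s,t\ge1$.

Let $\re F=(F+F^*)/2$ and $\im F=(F-F^*)/(2i)$. For $\sigma\ge1$, we call $F$ \emph{$\sigma$-sectorial} if $\re F>0$ and $\pm\im F\le\sigma\re F$. This property is preserved by sums, positive multiples and congruences. With $R=\re F$, such a matrix has the form $F=R^{1/2}(I+iT)R^{1/2}$, where $T=T^*$ and $\|T\|\le\sigma$. Hence $F^{-1}$ is also $\sigma$-sectorial, and
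\begin{equation}\label{sect}
\re F^{-1}\ge\tau^{-2}R^{-1},\qquad \|F\|\le\tau\|R\|,\qquad \|F^{-1}\|\le\|R^{-1}\|,\qquad\mbox{where }\tau=\sqrt{1+\sigma^2}.
\end{equation}

\begin{definition}
A \emph{scheme} is a finite sequence of $N\times N$ matrices that begins with $I,A,B,Q$. Each later term is a linear combination of earlier terms, the adjoint of one, or the product of two. The \emph{cost} is the number of products. Terms formed without using $Q$ are \emph{coefficient matrices}. The scheme is \emph{linear} if only coefficient matrices have their adjoints taken, and every product has a coefficient matrix as a factor.
\end{definition}

Iterations made of congruences by coefficient matrices, as in \cite{BS}, are of this linear type.

\begin{definition}
Let $X\in P(N)$ and $0<\eps<1$. A Hermitian matrix $Z$ is an \emph{$\eps$-approximation} of $X$ if $(1-\eps)X\le Z\le(1+\eps)X$.
\end{definition}

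The first lemma is Smith's method \cite{Smith}, run on inexact data.

\begin{lemma}\label{L1}
Let $\kappa,\nu\ge1$ and $0<\eps<1$. Let $M,R\in P(N)$ have condition numbers at most $\nu$, and let $S^*MS\le(1-1/\kappa)M$. Then $X-S^*XS=R$ has the unique solution $X=\sum_{j\ge0}S^{*j}RS^j\in P(N)$. Suppose that we are given $\wt S$ and $\wt R=\wt R^*$ with
$$
\|\wt S-S\|\le\eta,\qquad \|\wt R-R\|\le\eta\|R\|,\qquad \eta=\frac{\eps}{34\kappa\nu^3}.
$$
Then the iteration $(\wt S,\wt R)\mapsto(\wt S^2,\wt R+\wt S^*\wt R\wt S)$ gives an $\eps$-approximation of $X$ at a cost of at most $3\log_2\kappa+3\ell(\nu^2/\eps)+6$.
\end{lemma}

\begin{proof}
The norm $F\mapsto\|M^{1/2}FM^{-1/2}\|$ agrees with $\|\cdot\|$ within a factor $\sqrt\nu$. In this norm, $S$ is bounded by $1-1/(2\kappa)$ and $\wt S$ by $q=1-1/(4\kappa)$. Thus $\|S^j\|,\|\wt S^j\|\le\sqrt\nu\,q^j$, and the first assertion follows.

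Take $k=\lceil\log_2(2\kappa\ln(4\nu^2/\eps))\rceil$ steps, at cost $3k$, and put $m=2^k$. The result is $Z=\sum_{j<m}\wt S^{*j}\wt R\wt S^j$, and $\|Z\|\le8\kappa\nu\|R\|$. Its residual is
$$
E=R-(Z-S^*ZS)=(R-\wt R)+\wt S^{*m}\wt R\wt S^m+(S^*ZS-\wt S^*Z\wt S).
$$
Therefore
$$
\|E\|\le\big(17\kappa\nu^{3/2}\eta+2\nu e^{-m/(2\kappa)}\big)\|R\|\le\eps\|R\|/\nu ,
$$
so that $-\eps R\le E\le\eps R$. Since $X-Z=\sum_jS^{*j}ES^j$, we get $-\eps X\le X-Z\le\eps X$.
\end{proof}

We also need approximate inverses. A Schulz step $K\mapsto K(2I-FK)$ costs two products and squares the residual $I-FK$ \cite{Schulz}. The next lemma supplies a cheap starting value. It uses Chebyshev doubling, as does \cite{PS}, together with lacunary sums of Weierstrass type \cite{Hardy}.

\begin{lemma}\label{L2}
Let $c>0$ and $\chi\ge1$ be given, and let $cI\le W\le c\chi I$. A matrix $K$ with $\frac1{1600}I\le WK\le I$ can be computed at cost $\frac12\log_2\chi+O(\ell(\chi)^2)$. All matrices in the computation are real polynomials in $W$.
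\end{lemma}

\begin{proof}
After scaling, it suffices to treat a scalar $x=\sin^2\theta\in[1/\chi,1]$, with $0<\theta\le\pi/2$. Put $m=\lfloor\log_4\chi\rfloor$. With $m$ products, form
$$
x_0=x,\qquad x_{j+1}=4x_j(1-x_j)\quad(0\le j<m).
$$
Then $x_j=\sin^2(2^j\theta)\le\min\{1,4^jx\}$. For $i\ge1$ and $\alpha=\alpha_i=2^{-i}$, the sum $u_i=\sum_{j=0}^m4^{-\alpha j}x_j$ costs nothing. We claim that
\begin{equation}\label{root}
\tfrac15\,x^{\alpha}\le u_i\le\tfrac2\alpha\,x^{\alpha}.
\end{equation}
Choose $j_0\le m$ with $\frac14<4^{j_0}x\le1$. Then $\frac12<2^{j_0}\theta\le\frac\pi2$, so $x_{j_0}>\frac15$. This term gives the lower bound. Since $4^{1-\alpha}\ge2$, the terms with $j\le j_0$ add up to at most $2\cdot4^{(1-\alpha)j_0}x\le2x^\alpha$. The other terms add up to at most $x^\alpha/(1-4^{-\alpha})\le x^\alpha/\alpha$. This proves (\ref{root}).

If a computed quantity $w$ lies in a known interval $[w_0,w_1]$ with $w_0>0$, then $\lceil\log_2(w_1/w_0)\rceil$ Schulz steps from $1/w_1$ give $z$ with $\frac12\le wz\le1$. We use this to construct $v_i$ with $\frac12\le u_iv_i\le1$ for $i=h,h-1,\dots,1$, where $h=\lceil\ell(\chi)\rceil$.

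Since $x^{\alpha_h}\ge\frac12$, we have $u_h\in[\frac1{10},2^{h+1}]$, and $v_h$ costs $O(h)$. Given $v_i$ with $i\ge2$, (\ref{root}) yields
$$
\frac{\alpha_i}4\le x^{\alpha_i}v_i\le5,\qquad \frac{\alpha_i^2}{80}\le w:=u_{i-1}v_i^2\le\frac{25}{\alpha_i}.
$$
Compute $z$ for this $w$, and put $v_{i-1}=v_i^2z$. This costs $O(i)$. At the end $\frac18\le\sqrt x\,v_1\le5$, and we take $K=v_1^2/25$. The total cost is $m+O(h^2)$.
\end{proof}

\begin{lemma}\label{L3}
Let $c>0$, $\chi,\sigma\ge1$ and $0<\eta<1$ be given. A matrix $K$ with $\|I-FK\|\le\eta$ can be computed from $F$ at the following cost.
\begin{enumerate}[{\rm (a)}]
\item If the singular values of $F$ lie in $[c,c\chi]$, the cost is $\log_2\chi+2\ell(1/\eta)+O(\ell(\chi)^2)$.
\item If $F$ is $\sigma$-sectorial and $cI\le\re F\le c\chi I$, the cost is
$$
\tfrac12\log_2\chi+O\big(\ell(\chi)^2+\log_2(2\sigma)+\ell(1/\eta)\big).
$$
The products counted by the first term are products of real polynomials in $\re F$.
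\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma \ref{L2} to $FF^*$, obtaining $K_0$. Start Schulz's iteration from $F^*K_0$. After $k$ steps the residual has norm at most $\exp(-2^k/1600)$.

(b) Apply Lemma \ref{L2} to $\re F$, obtaining $K_0>0$ with $\cond(K_0)\le1600\chi$. By (\ref{sect}), the singular values of $F_1=K_0^{1/2}FK_0^{1/2}$ lie in $[\frac1{1600},2\sigma]$. Start Schulz's iteration from $K_0F^*K_0/(4\sigma^2)$. The initial residual is
$$
K_0^{-1/2}\big(I-F_1F_1^*/(4\sigma^2)\big)K_0^{1/2}.
$$
After $k$ steps the residual has norm at most $40\sqrt\chi\exp(-2^k/(3200\sigma)^2)$.
\end{proof}

\section{Main results}

Put $C=A+B$ and $D=B-A$. For every $X$,
\begin{equation}\label{CD}
D^*XD-C^*XC=-2(A^*XB+B^*XA).
\end{equation}
Our hypothesis is
\begin{equation}\label{H}
A^*MB+B^*MA<0\quad\mbox{for some }M\in P(N).
\end{equation}
It is necessary for a positive definite solution, since such a solution can serve as $M$. By (\ref{CD}), it says that $C^*MC<D^*MD$. In particular $D$ is nonsingular, and the numbers in the next theorem always exist.

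\begin{theorem}\label{T1}
Assume (\ref{H}), and choose $c>0$ and $\kappa,\chi,\mu\ge1$ such that
\begin{enumerate}[{\rm (a)}]
\item $C^*MC\le(1-1/\kappa)D^*MD$;
\item the singular values of $D$ lie in $[c,c\chi]$;
\item $\cond(M)\le\mu$ and $\cond(Q)\le\mu$.
\end{enumerate}
Then the following statements hold.
\begin{enumerate}[{\rm (i)}]
\item Eq.~(\ref{GL}) has a unique solution $\X$ in $M(N)$, and $\X\in P(N)$.
\item There are $X_n,Y_n\in P(N)$, $n\ge0$, such that
\begin{equation}\label{nest}
(1-2^{-2^n})\X\le X_n\le X_{n+1}\le\X\le Y_{n+1}\le Y_n\le(1+2^{-2^n})\X .
\end{equation}
\item Each pair $(X_n,Y_n)$ is computed directly from $A,B,Q$ by a linear scheme of cost at most
$$
3\log_2\kappa+\log_2\chi+5n+O\big(\ell(\chi)^2+\ell(\kappa\mu)\big).
$$
The scheme depends only on $n,c,\kappa,\chi,\mu$, and does not use $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{CD}), Eq.~(\ref{GL}) is equivalent to
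\begin{equation}\label{stein}
X-S^*XS=R,\qquad S=CD^{-1},\quad R=2D^{-*}QD^{-1}.
\end{equation}
Lemma \ref{L1} applies with $\nu=\mu\chi^2$ and gives (i).

Let $0<\eps<1$. By Lemma \ref{L3}(a), compute $K=D^{-1}(I-E)$ with $\|E\|\le\eps/(102\kappa\nu^4)$. Form
$$
\wt S=CK=S(I-E),\qquad \wt R=2K^*QK=(I-E)^*R(I-E).
$$
Then $\|\wt S-S\|\le\sqrt\nu\,\|E\|$ and $\|\wt R-R\|\le3\|E\|\,\|R\|$. Lemma \ref{L1} now gives an $\eps$-approximation of $\X$. The scheme is linear, and its cost is at most
$$
3\log_2\kappa+\log_2\chi+5\ell(1/\eps)+O\big(\ell(\chi)^2+\ell(\kappa\mu)\big).
$$

Let $Z_n$ be the result for $\eps_n=5^{-n-1}2^{-2^n}$, and note that $\ell(1/\eps_n)=n+O(1)$. Define
\begin{equation}\label{XY}
X_n=(1-2\eps_n)Z_n,\qquad Y_n=(1+3\eps_n)Z_n .
\end{equation}
Then
$$
(1-3\eps_n)\X\le X_n\le(1-\eps_n)\X,\qquad (1+\eps_n)\X\le Y_n\le(1+5\eps_n)\X .
$$
Since $5\eps_{n+1}\le\eps_n$ and $5\eps_n\le2^{-2^n}$, this proves (ii) and (iii).
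\end{proof}

For sectorial equations, the number of products that involve $Q$ can be made of lower order. We follow each doubling step by a change of shift. The resulting exact recursion is the scaled Newton iteration for the sign function \cite{Roberts,BQ}, with square-root scaling of the kind used in \cite{Wachspress,BX}. We arrange it so that every matrix to be inverted is sectorial, and the leading costs of these inversions form a geometric series.

\begin{theorem}\label{T2}
Suppose that positive numbers $\sigma,p_0,p_1,b_0,b_1,\mu$ are given such that
\begin{enumerate}[{\rm (a)}]
\item $-A$ is $\sigma$-sectorial and $p_0I\le-\re A\le p_1I$;
\item $B=B^*$ and $b_0I\le B\le b_1I$;
\item $\cond(Q)\le\mu$.
\end{enumerate}
Put $\chi=p_1b_1/(p_0b_0)$. Then statements {\rm (i)} and {\rm (ii)} of Theorem \ref{T1} hold, with each pair $(X_n,Y_n)$ computed by a linear scheme of cost at most
$$
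\tfrac12\log_2\chi+O\Big(\ell(\chi)\big[\ell(\chi)^2+\log_2(2\sigma)+\ell(\mu)+n\big]\Big).
$$
\end{theorem}

\begin{proof}
Condition (\ref{H}) holds with $M=B^{-1}$. By (\ref{XY}), it suffices to compute an $\eps$-approximation of $\X$ at the stated cost, with $\ell(1/\eps)$ in place of $n$. Replacing $(A,B)$ by $(sA,B/s)$ with $s>0$ does not change the equation. We may therefore assume that $p_1/b_0=b_1/p_0=\sqrt\chi$. Then $D$ is $\sigma$-sectorial and
\begin{equation}\label{reD}
(p_0+b_0)I\le\re D\le\sqrt\chi\,(p_0+b_0)I .
\end{equation}
The matrices $B^{\pm1/2}$ below serve only in the analysis, and Step 4 removes them.

\medskip
\noindent\emph{Step 1: the exact recursion.} Put $\tau=\sqrt{1+\sigma^2}$, and define
$$
\omega_0=\tau\sqrt\chi,\quad \omega_{j+1}=\sqrt{\omega_j},\qquad G_0=-B^{-1/2}AB^{-1/2},\quad G_{j+1}=\frac{G_j+G_j^{-1}}{2\omega_{j+1}} .
$$
Every $G_j$ is $\sigma$-sectorial. We claim that
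\begin{equation}\label{inv}
\re G_j\ge(\tau\omega_j)^{-1}I,\qquad \re G_j^{-1}\ge(\tau\omega_j)^{-1}I .
\end{equation}
For $j=0$, this follows from $\chi^{-1/2}I\le\re G_0\le\chi^{1/2}I$ and (\ref{sect}). Again by (\ref{sect}),
$$
\re(G_j+G_j^{-1})\ge\re G_j+\tau^{-2}(\re G_j)^{-1}\ge(2/\tau)I,
$$
which gives the first inequality for $j+1$. For nonsingular $F$ and $t>0$,
\begin{equation}\label{disc}
\re F^{-1}\ge t^{-1}I\iff F^*F\le t\re F\iff\|F-\tfrac t2I\|\le\tfrac t2 .
\end{equation}
By induction, $G_j$ and $G_j^{-1}$ satisfy the last condition with $t=\tau\omega_j$. Their average does too. Hence $G_{j+1}$ satisfies it with $t=\tau\omega_{j+1}$, and (\ref{inv}) follows.

Let $S_j=(I-G_j)(I+G_j)^{-1}$. We have $(I+G_j)^*(I-S_j^*S_j)(I+G_j)=4\re G_j$. By (\ref{inv}) and (\ref{disc}), $(I+G_j)^*(I+G_j)\le4\tau\omega_j\re G_j$. Consequently
\begin{equation}\label{contr}
\|S_j\|^2\le1-(\tau\omega_j)^{-1}.
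\end{equation}

\medskip
\noindent\emph{Step 2: the Stein equations.} The matrix $X=B^{1/2}\X B^{1/2}$ satisfies $X-S_0^*XS_0=Q_0$, where
\begin{equation}\label{start}
S_0=2B^{1/2}D^{-1}B^{1/2}-I,\qquad Q_0=2B^{1/2}D^{-*}QD^{-1}B^{1/2}.
\end{equation}
For a given $j$, write $\omega=\omega_{j+1}$ and
$$
W=\tfrac12\big[(\omega+1)I-(\omega-1)S_j^2\big],\qquad V=\tfrac12\big[(\omega-1)I-(\omega+1)S_j^2\big].
$$
The matrix $H=(G_j+G_j^{-1})/2$ equals $(I+S_j^2)(I-S_j^2)^{-1}$. This gives the first of the formulas
\begin{equation}\label{rec}
S_{j+1}=VW^{-1},\qquad Q_{j+1}=\omega W^{-*}(Q_j+S_j^*Q_jS_j)W^{-1},
\end{equation}
and the second defines $Q_{j+1}$. Since $W^*XW-V^*XV=\omega(X-S_j^{*2}XS_j^2)$, induction shows that $X-S_j^*XS_j=Q_j$ for every $j$.

Moreover, $W=I+(\omega-1)(I+H)^{-1}$. Hence $W$ is $\sigma$-sectorial, and
$$
I\le\re W\le\omega I,\qquad \|W^{-1}\|\le1,\qquad \|W\|,\|V\|\le\omega .
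$$
It follows that $\|Q_{j+1}\|\ge\|Q_j\|/\omega$ and $\cond(Q_{j+1})\le2\omega^2\cond(Q_j)$. By (\ref{sect}) and (\ref{reD}), we also have $\cond(Q_0)\le\mu\tau^2\chi^2$. Put
$$
J=\lceil\ell(\chi)\rceil,\qquad \Lambda=200\,\omega_0^3,\qquad \kappa=2\tau^2,\qquad \nu=\mu\Lambda^{J+2}.
$$
Then $\cond(Q_J)\le\nu$. Since $\omega_J\le2\tau$, (\ref{contr}) gives $\|S_J\|^2\le1-1/\kappa$.

\medskip
\noindent\emph{Step 3: inexact inverses.} Set $\eta=\eps\Lambda^{-J-1}/(34\kappa\nu^3)$. Evaluate (\ref{start}) and $J$ steps of (\ref{rec}), replacing each inverse by the output of Lemma \ref{L3}(b) with residual at most $\eta$. Tildes denote the computed matrices. We show that, for $j\le J$,
\begin{equation}\label{err}
\|\wt S_j-S_j\|\le\Lambda^{j+1}\eta,\qquad \|\wt Q_j-Q_j\|\le\Lambda^{j+1}\eta\,\|Q_j\| .
\end{equation}
For $j=0$, the matrix $D^{-1}B^{1/2}$ is replaced by $D^{-1}B^{1/2}(I-E)$ with $\|E\|\le\sqrt\chi\,\eta$. The two errors are at most $2\sqrt\chi\,\eta$ and $3\sqrt\chi\,\eta\|Q_0\|$.

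Assume (\ref{err}) for some $j<J$, and put $\xi=\Lambda^{j+1}\eta$, so that $\xi\le1/(3\omega)$. Then $\|\wt W-W\|\le\frac32\omega\xi\le\frac12$ and $\|\wt V-V\|\le3\omega\xi$. Thus $\wt W$ is $3\sigma$-sectorial and
\begin{equation}\label{reW}
\tfrac12I\le\re\wt W\le2\omega I .
\end{equation}
Lemma \ref{L3}(b) applies with these bounds. Its output $K$ satisfies $\|K-W^{-1}\|\le2\eta+3\omega\xi\le5\omega\xi$, and so $\|K\|\le3$. Therefore
$$
\|\wt S_{j+1}-S_{j+1}\|\le9\omega\xi+5\omega^2\xi\le\Lambda\xi .
$$
The matrix $Q_j+S_j^*Q_jS_j$ has norm at most $2\|Q_j\|$ and is computed with error at most $8\xi\|Q_j\|$. Hence
$$
\|\wt Q_{j+1}-Q_{j+1}\|\le\omega(72\xi+40\omega\xi)\|Q_j\|\le112\,\omega^3\xi\,\|Q_{j+1}\| .
$$
This proves (\ref{err}). Lemma \ref{L1}, applied to $(\wt S_J,\wt Q_J)$ with $M=I$, now gives an $\eps$-approximation $Z$ of $X$.

\medskip
\noindent\emph{Step 4: removing the square roots.} For a matrix $F$ of Step 3 that does not involve $Q$, put $F^\circ=B^{1/2}FB^{-1/2}$ and store the pair $(F^\circ,(F^*)^\circ)$. For a matrix $T$ that involves $Q$, store $T^\bullet=B^{-1/2}TB^{-1/2}$. If $K_D$ is the computed inverse of $D$, the initial stored matrices are
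$$
\wt S_0^{\,\circ}=2BK_D-I,\qquad (\wt S_0^*)^\circ=2BK_D^*-I,\qquad \wt Q_0^\bullet=2K_D^*QK_D .
$$
They contain no square root, and all later operations can be carried out on stored matrices. An adjoint interchanges the members of a pair. A congruence becomes $(F^*TF)^\bullet=(F^\circ)^*T^\bullet F^\circ$. A product of pairs costs two products. If the factors are real polynomials in one Hermitian matrix, it costs only one, because the two members of the result coincide. The stored output $Z^\bullet$ is an $\eps$-approximation of $\X$, and the scheme is linear.

\medskip
\noindent\emph{Step 5: the cost.} By (\ref{reD}) and (\ref{reW}), the leading terms in Lemma \ref{L3}(b) add up to
$$
\tfrac14\log_2\chi+\sum_{j=1}^J\tfrac12\log_2(4\omega_j)\le\tfrac12\log_2\chi+\tfrac12\log_2\tau+J .
$$
Step 4 does not double these terms. Furthermore, $\ell(1/\eta)=O(\ell(\chi)+\ell(\sigma)+\ell(\mu)+\ell(1/\eps))$. The remaining cost of each of the $J+1$ stages, and the cost of Lemma \ref{L1}, is therefore
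$$
O\big(\ell(\chi)^2+\log_2(2\sigma)+\ell(\mu)+\ell(1/\eps)\big).
$$
Summing over the stages completes the proof.
\end{proof}

We turn to lower bounds. In each of them, the equation is fixed before the scheme is chosen. The scalars of the scheme may therefore depend on the equation in any way.

\begin{theorem}\label{T3}
Let $\kappa\ge2$, $\chi\ge1$, $0<\eps\le10^{-5}$ and $k=\lfloor\frac14\kappa\ln(1/\eps)\rfloor$. For some $N$, there is an equation (\ref{GL}) satisfying the hypotheses of Theorem \ref{T1}, with $M=I$ and $\mu=1+2\kappa\chi$, that has the following property. If a scheme of cost $t$ produces $Z$ with $\|Z-\X\|\le\eps\|\X\|$, then
\begin{enumerate}[{\rm (i)}]
\item $t\ge3\log_2k+\log_2\chi-\log_2\log_2k-2$, provided that the scheme is linear;
\item $t\ge\log_2k+\log_2\chi-2$, whether or not the scheme is linear;
\item $t\ge\log_3k$, even if the scheme may also take inverses, each at cost one.
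\end{enumerate}
\end{theorem}

\begin{proof}
Slow singular value decay in Lyapunov solutions is a known phenomenon; see \cite{BES}. We construct a solution that needs both a high rank and a high polynomial degree. In a linear scheme, different products must pay for these two requirements.

\medskip
\noindent\emph{Step 1: Laguerre functions.} Put $\delta=1-1/\kappa$ and $a=(\chi-1)/(\chi+1)$. Then $k\ge5$ and $\delta^k\ge e^{-2k/\kappa}\ge\sqrt\eps$. On the unit circle with normalized measure, consider the classical discrete Laguerre functions
$$
\varphi_j(\zeta)=\frac{\sqrt{1-a^2}}{1-a\zeta}\left(\frac{\zeta-a}{1-a\zeta}\right)^j,\qquad j\ge0 .
$$
Each $|\varphi_j|^2$ equals the Poisson kernel $\rho=(1-a^2)/|1-a\zeta|^2$. By Poisson's formula, the $\varphi_j$ are orthonormal. We have
$$
\frac{\zeta\varphi_k'}{\varphi_k}=\frac{a\zeta}{1-a\zeta}+k\rho,\qquad \rho\le\chi,\qquad \int\rho^2=\frac{1+a^2}{1-a^2}\ge\frac\chi2 .
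$$
Write $\varphi_k=\sum_{m\ge0}c_m\zeta^m$. Parseval's identity gives
$$
\sum_m m|c_m|^2=\frac{a^2}{1-a^2}+k\int\rho^2\ge\frac{k\chi}2,\qquad
\Big(\sum_m m^2|c_m|^2\Big)^{1/2}\le\frac a{1-a}+k\chi\le\frac{3k\chi}2 .
$$
Let $d=\lfloor k\chi/4\rfloor$. Then $\sum_{m>d}m|c_m|^2\ge k\chi/4$, and the Cauchy--Schwarz inequality yields
\begin{equation}\label{tail}
\Big(\sum_{m>d}|c_m|^2\Big)^{1/2}\ge\frac16 .
\end{equation}

\medskip
\noindent\emph{Step 2: the equation.} Let $\Omega$ be the diagonal matrix of the $L$th roots of unity, and put
$$
w=L^{-1/2}(1,\dots,1)^T,\qquad f_j=\varphi_j(\Omega)w,\qquad \Gamma=\sum_{j\ge0}\delta^jf_jf_j^* .
$$
Let $\mathcal T_m$ be the span of the vectors $\Omega^jw$ with $|j|\le m$. Let $\Pi$ be the orthogonal projection onto $\mathcal T_d^\perp$.

The inner products among the $f_j$ and the $\Omega^jw$ are Riemann sums, which tend to the corresponding integrals as $L\to\infty$. All $f_j$ have the same norm, so the tail of the series for $\Gamma$ is small uniformly in $L$. Using (\ref{tail}), we can fix $L$ so large that
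\begin{equation}\label{three}
\|\Gamma\|\le\tfrac32,\qquad (f_i^*f_j)_{i,j=0}^k\ge\tfrac12I,\qquad \|\Pi f_k\|\ge\tfrac17 .
\end{equation}

Take $N=2L$, $\Omega_2=\Omega\oplus\Omega$ and $q=\sqrt{1-a^2}\binom ww$. Define $A,B,Q$ by
$$
D^*=I-a\Omega_2,\qquad C^*=\sqrt\delta\,(\Omega_2-aI),\qquad 2Q=\frac{(1-a)^2}\kappa I+qq^* .
$$
Then $C^*C=\delta D^*D$, the singular values of $D$ lie in $[1-a,1+a]$, and $\cond(Q)=1+2\kappa\chi$. So the hypotheses of Theorem \ref{T1} hold. Summing the series for (\ref{stein}), we find
$$
\X=(1-a)^2(D^*D)^{-1}+\begin{pmatrix}\Gamma&\Gamma\\ \Gamma&\Gamma\end{pmatrix},\qquad \|\X\|\le4 .
$$
The upper right block $Z_{12}$ of $Z$ thus satisfies $\|Z_{12}-\Gamma\|\le4\eps$. By (\ref{three}), $\Gamma$ has at least $k+1$ eigenvalues not smaller than $\sqrt\eps/2>4\eps$. Also, $\|\Pi\Gamma\Pi\|\ge\delta^k\|\Pi f_k\|^2\ge\sqrt\eps/49>4\eps$. We conclude that
\begin{equation}\label{need}
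\rank Z_{12}>k,\qquad \mbox{and the range of $Z_{12}$ is not contained in }\mathcal T_d .
\end{equation}

\medskip
\noindent\emph{Step 3: counting.} Write each term of the scheme as $\Delta+\Xi$, where $\Delta$ is the value it takes when $qq^*$ is deleted from $2Q$ and the scalars are kept. The matrix $\Delta$ is a Laurent polynomial in $\Omega_2$, and hence diagonal. So $Z_{12}$ is a block of the part $\Xi$ of $Z$. Initially the ranges of all $\Xi$ and $\Xi^*$ lie in the span of $q$.

(i) Suppose that $r$ products form coefficient matrices. Of the other products, let $p$ have their coefficient factor on the left, and $p'$ on the right. Every coefficient matrix is a Laurent polynomial in $\Omega_2$ of degree at most $2^r$.

Keep a subspace $\mathcal U$ that contains the ranges of all parts $\Xi$ formed so far. Linear combinations and right multiplications do not enlarge it. A left multiplication by $F$ replaces it by $\mathcal U+F\mathcal U$. At the end,
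$$
\dim\mathcal U\le2^p,\qquad \mathcal U\subseteq\mathcal T_{p2^r}\oplus\mathcal T_{p2^r}.
$$
The same argument for rows gives $\rank Z_{12}\le2^{p'}$. By (\ref{need}),
$$
p\ge\log_2k,\qquad p'\ge\log_2k,\qquad p\,2^r\ge k\chi/4 .
$$
Hence $t=p+p'+r\ge(p-\log_2p)+\log_2k+\log_2(k\chi)-2$. The function $p-\log_2p$ increases for $p\ge2$, and (i) follows.

(ii) Now let $\mathcal U$ contain the ranges of all $\Xi$ and all $\Xi^*$. For a product $(\Delta_1+\Xi_1)(\Delta_2+\Xi_2)$, we have
$$
\Xi=\Delta_1\Xi_2+\Xi_1(\Delta_2+\Xi_2),\qquad \Xi^*=\Delta_2^*\Xi_1^*+\Xi_2^*(\Delta_1+\Xi_1)^* .
$$
So it suffices to replace $\mathcal U$ by $\mathcal U+\Delta_1\mathcal U+\Delta_2^*\mathcal U$. By induction, after $t$ products every $\Delta$ has degree at most $2^t$, and $\mathcal U\subseteq\mathcal T_{2^t}\oplus\mathcal T_{2^t}$. By (\ref{need}), $2^t\ge k\chi/4$.

(iii) The rank bound in (\ref{need}) survives a small change of $Z$. We may therefore add small multiples of $I$ to the matrices that are inverted, so that their parts $\Delta$ are nonsingular. All parts $\Delta$ remain diagonal. The identity
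$$
(\Delta+\Xi)^{-1}=\Delta^{-1}-\Delta^{-1}\Xi(\Delta+\Xi)^{-1},
$$
applied also to $\Delta^*+\Xi^*$, shows that an inversion replaces $\mathcal U$ by $\mathcal U+\Delta^{-1}\mathcal U+\Delta^{-*}\mathcal U$. Thus each product or inversion at most triples $\dim\mathcal U$, and $3^t>k$.
\end{proof}

For linear schemes, Theorems \ref{T1} and \ref{T3} determine the coefficients of $\log_2\kappa$ and $\log_2\chi$ simultaneously. They leave the coefficient of $\log_2\ln(1/\eps)$ between $3$ and $5$. We do not know whether a nonlinear scheme can lower the coefficient of $\log_2\kappa$. For Theorem \ref{T2} no restriction on the scheme is needed, by the classical Chebyshev degree argument.

\begin{theorem}\label{T4}
Let $\chi\ge4$, $0<\eps<1$, $B=I$ and $Q=2I$. For some $N$, there is a Hermitian $A$ with $\chi^{-1}I\le-A\le I$ such that every scheme producing an $\eps$-approximation of $\X$ has cost at least
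$$
\tfrac12\log_2\chi+\log_2\ln(1/\eps)-4 .
$$
\end{theorem}

\begin{proof}
Put $d=\lfloor\frac15\sqrt\chi\ln(1/\eps)\rfloor$. If $d=0$, the bound is negative. Otherwise, let $x_0,\dots,x_d$ be the extremal points of the Chebyshev polynomial $T_d$, transferred to $[1/\chi,1]$. Take $A=-\diag(x_j)$, so that $\X=\diag(1/x_j)$.

A scheme of cost $t$ produces $\diag(g(x_j))$ for a polynomial $g$ of degree at most $2^t$. The polynomial $h(x)=1-xg(x)$ satisfies $|h(x_j)|\le\eps$. The Lagrange basis polynomials for the $x_j$ have alternating signs at $0$. If $2^t<d$, interpolation therefore gives
$$
1=|h(0)|\le\eps\,T_d\Big(\frac{\chi+1}{\chi-1}\Big)\le\eps\Big(\frac{\sqrt\chi+1}{\sqrt\chi-1}\Big)^d\le\eps\,e^{4d/\sqrt\chi}<1,
$$
a contradiction. Hence $2^t\ge d\ge\frac1{10}\sqrt\chi\ln(1/\eps)$.
\end{proof}

For the standard Lyapunov equation, the cost can be expressed through the usual condition number.

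\begin{corollary}\label{C1}
Let $B=I$, and let $H\in P(N)$ satisfy $A^*H+HA=-I$. Suppose that $\|A\|$ and bounds $\gamma\ge2\|A\|\,\|H\|$ and $\mu\ge\cond(Q)$ are given. Then the pair $(X_n,Y_n)$ in (\ref{nest}) can be computed by a linear scheme of cost $3\log_2\gamma+5n+O(\ell(\gamma\mu))$.
\end{corollary}

\begin{proof}
Dividing $A$ and $Q$ by $2\|A\|$, we may assume that $\|A\|=\frac12$. Testing the equation for $H$ on eigenvectors of $H$ gives $H\ge I$, and thus $I\le H\le\gamma I$. The singular values of $D$ lie in $[\frac12,\frac32]$. By (\ref{CD}),
$$
D^*HD-C^*HC=2I\ge\frac8{9\gamma}D^*HD .
$$
Apply Theorem \ref{T1} with $M=H$, $\kappa=9\gamma/8$ and $\chi=3$, and with $\gamma\mu$ in place of $\mu$.
\end{proof}

\begin{remark}\label{R1}\rm
The theorem of \cite{BS} uses $U=(A-B+I)/\sqrt2$, $V=(A+B+I)/\sqrt2$ and $W=B-I$. Its condition (c) reads $\Phi(M)<M$, where
\begin{align*}
\Phi(X)&=U^*XU+V^*XV+W^*XW+B^*XB\\
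&=(A+I)^*X(A+I)+3\big(B-\tfrac13I\big)^*X\big(B-\tfrac13I\big)+\tfrac23X .
\end{align*}
This condition alone implies (\ref{H}), because
$$
A^*MB+B^*MA=\Phi(M)-M-2(U^*MU+B^*MB).
$$
It also forces the eigenvalues of $A$ into the disc $|z+1|<1/\sqrt3$, and those of $B$ into the disc $|z-\frac13|<\frac13$. So Theorem \ref{T1} covers every equation treated in \cite{BS}, and Theorem \ref{T2} covers the Hermitian equations of its two corollaries. The gap between the two sequences of \cite{BS} after $n$ steps is $\Phi^n(M)\ge(2/3)^nM$, so it never closes faster than linearly.
\end{remark}

\section{Examples}

We apply the results to two explicit families. The bounds are asymptotic, and we make no claim about running times or rounding errors.

\begin{example}\rm
Let $h=1/(N+1)$, $\beta\in\mathbb R$ and $B=I$. Consider the convection--diffusion matrix
$$
-A=R+\beta T,\qquad R=h^{-2}\,\mathrm{tridiag}(-1,2,-1),\qquad T=(2h)^{-1}\,\mathrm{tridiag}(-1,0,1).
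$$
We have $4I\le R\le4h^{-2}I$ and $\|Tx\|^2\le x^*Rx$, so that $|x^*Tx|\le\frac12x^*Rx$. Theorem \ref{T2} applies with $\sigma=\max\{1,|\beta|/2\}$ and $\chi=(N+1)^2$. For fixed $\beta$, $\mu$ and $n$, the enclosure (\ref{nest}) costs $(1+o(1))\log_2N$ products.

When $\beta=0$ and $N\ge3$, the theorem of \cite{BS} does not apply, even after rescaling. Indeed, the extreme eigenvalues of $A$ have ratio $\cot^2(\pi h/2)>5$, whereas Remark \ref{R1} requires a ratio below $2+\sqrt3$.
\end{example}

\begin{example}\rm
The coefficient $3$ in Corollary \ref{C1} is also optimal for linear schemes. Let $k\ge4$ and $N=2k$, and put
$$
A_0=\diag(-1+2\pi ij)_{0\le j<k},\qquad A=A_0\oplus A_0,\qquad B=I,\qquad Q=I+qq^*,
$$
where $q=(1,\dots,1)^T$. Then $H=I/2$, so we may take $\gamma=2\pi k$ and $\mu=2k+1$. The solution is
$$
\X=\tfrac12I+\begin{pmatrix}\Gamma&\Gamma\\ \Gamma&\Gamma\end{pmatrix},\qquad
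x^*\Gamma x=\int_0^\infty e^{-2s}\Big|\sum_jx_je^{2\pi ijs}\Big|^2ds .
$$
Parseval's identity on each interval $[m,m+1]$ gives $(e^2-1)^{-1}I\le\Gamma\le e^2(e^2-1)^{-1}I$. In particular $\|\X\|<3$. If $\|Z-\X\|\le\|\X\|/20$, then $Z_{12}$ is nonsingular, since $3/20<(e^2-1)^{-1}$.

Use $p,p',r$ and $\mathcal U$ as in the proof of Theorem \ref{T3}(i). Again $p,p'\ge\log_2k$. The diagonal entries of each coefficient matrix are values of a polynomial in $j$ of degree at most $2^r$. Hence $k\le\dim\mathcal U\le p2^r+1$, and the cost is at least
$$
3\log_2k-\log_2\log_2k-1=(3-o(1))\log_2\gamma .
$$

The same bound holds for linear schemes that build rational functions of $A$ by products and inversions, each at cost one, and use their adjoints only to multiply terms involving $Q$. After $r$ operations, these functions have numerators and a common denominator of degree at most $2^r$. Clearing the denominators of the $p$ left multipliers again gives $\dim\mathcal U\le p2^r+1$. This class contains the dense ADI, squared Smith and Newton sign iterations, with arbitrary shifts and scalings. To leading order, none of them has a better worst-case count than the inverse-free scheme of Corollary \ref{C1}.
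\end{example}

\end{document}
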